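# Typical Radius of Quadratic Convergence of Full Nesterov–Todd Steps for Symmetric Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Full Nesterov–Todd steps converge quadratically in a neighbourhood of the central path whose worst-case radius is a constant. We show that, measured by volume, the domain of convergence is polynomially larger. Suppose that the cone has rank $r$ and that its simple factors share one ratio of dimension to rank, as in linear and semidefinite optimization. For every strictly feasible primal-dual pair of problems and every $\gamma'<3/8$, undamped steps remain strictly feasible and converge quadratically from all but a vanishing fraction of the ball of radius $r^{\gamma'}$ in the local norm at the $\mu$-centre. The exponent $3/8$ is best possible, already for linear optimization. For directions obtained from analytic transformations of the centring equation, the sharp exponent is $3/8$ if the direction agrees with the classical one to second order, and $1/4$ otherwise. With high probability, the usual iteration bound survives isotropic random errors of these sizes, up to a logarithmic factor, at every step. For linear optimization with an arbitrary matrix and random column signs, full steps also recentre after one barrier update of order $1/\log r$, with high probability.

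## 1 Introduction

Symmetric optimization (SO) is linear optimization over an affine section of a symmetric cone. Euclidean Jordan algebras (EJAs) allow linear optimization (LO), second-order cone optimization and semidefinite optimization (SDO) to be treated together in this form. The scaling of Nesterov and Todd (NT) [1] gives a primal-dual Newton direction for all of them.

The simplest interior-point methods (IPMs) take the whole Newton step, with no line search. Their analysis rests on a neighbourhood of the central path in which such steps converge quadratically. Roos, Terlaky and Vial [2] developed this theory for LO. Gu, Zangiabadi and Roos [3] carried it over to SO, with the neighbourhood $\delta\le 1/\sqrt2$, where $\delta$ is the usual proximity measure. Wang, Kong, Tao and Lesaja [4] enlarged the radius to $1/\sqrt[4]{2}$. Parallel theories exist for directions obtained by transforming the centring equation [5–7]. Recent analyses for nonsymmetric cones [8] and for complementarity problems [9] also use radii that do not grow with the dimension.

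It is remarked in [4] that the enlarged neighbourhood is not substantially wider. In the worst case this is unavoidable. Take the cone $\mathbb R^2_+$, a constraint matrix with kernel $\mathbb R(1,1)$, $\mu=1$ and $x=s=(1+\sqrt2,1)$. Then $\delta=1$, and the full step gives the boundary point $x^+=(\sqrt2,0)$.

In this paper, we keep the problem arbitrary and ask how far the domain of convergence extends in most directions. Call a cone *balanced* if its simple factors all have the same ratio of dimension to rank. Orthants, semidefinite cones and products of equal second-order cones are balanced. Our results are as follows.

1. For a balanced cone of rank $r$, classical full NT-steps converge quadratically from almost all of the ball of radius $r^{3/8}$, up to a factor $O(\sqrt{\log r})$, in the local norm at the $\mu$-centre (Corollary 3.1). For SDO the factor is a constant. Most of these points have $\delta$ of the order of the radius. Theorem 3.1 gives the estimate for arbitrary symmetric cones and also allows infeasible starts.
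2. The exponent $3/8$ holds for every analytic Newton-type direction that agrees with the classical one to second order. For all others, including those of [5–7], it is $1/4$. Both exponents are sharp already for LO (Theorem 4.1).
3. With high probability, the bound $O(\sqrt r\log(r\mu^0/\varepsilon))$ is retained when every step suffers a sign-symmetric, well-concentrated random error (Theorem 3.2). For balanced cones, isotropic errors may have the above sizes, up to a logarithmic factor.
4. For LO with any constraint matrix and random column signs, classical full steps converge with high probability from any prescribed point in a maximum-norm neighbourhood of width of order $1/\log r$ (Theorem 4.2). Such a point can have $\delta$ of order $\sqrt r/\log r$.

The closest earlier results known to us concern LO. Mizuno, Todd and Ye [10] analysed one step for a random subspace. From it they anticipated iteration counts of order $r^{1/4}$ in narrow neighbourhoods and $\log r$ in wide ones. Mądry [11] used the fact that a Newton step is controlled by a 4-norm. The stochastic method of Cohen, Lee and Song [12] takes unbiased steps whose local norm is about $r^{1/4}$. Random sign models come from the analysis of the simplex method [13] and of the curvature of the central path [14].

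A 4-norm argument cannot pass the exponent $1/4$, since every point beyond that radius has a large 4-norm. We use a cancellation instead. For the classical direction, the quadratic part of the error after one step is the Jordan product of the primal and dual errors, so it has mean zero. The cubic part is odd, so it has mean zero too. The first systematic error therefore has degree four, and it produces the exponent $3/8$. We do not improve the worst-case iteration bound.

Section 2 contains the algebraic and probabilistic tools. Section 3 gives the convergence and complexity analysis for SO. Section 4 treats sharpness and random signs for LO, and Section 5 concludes.

## 2 Preliminaries

We follow [15]. Let $\mathcal V$ be an EJA of dimension $n$ and rank $r$, with identity $e$, cone of squares $\mathcal K$ and inner product $\langle x,s\rangle=\operatorname{tr}(x\circ s)$. Put $L(x)y:=x\circ y$ and $P(x):=2L(x)^2-L(x^2)$.

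For $1\le p\le\infty$, let $\|x\|_p$ be the $p$-norm of the vector of eigenvalues of $x$. This is a norm [16], it is nonincreasing in $p$, and $\|x\|_2$ is the Frobenius norm $\|x\|_F$. Moreover,

$$\|x\|_p\le r^{1/p}\|x\|_\infty,\qquad \|x\|_4^2\le\|x\|_\infty\|x\|_F. \tag{1}$$

Lipschitz constants and operator norms refer to $\|\cdot\|_F$.

If the simple factors of $\mathcal V$ have dimensions $n_i$ and ranks $r_i$, we put

$$d:=\max_i\, n_i/r_i .$$

Thus the cone is balanced exactly when $n=dr$. We have $d=1$ for LO and $d=(r+1)/2$ for SDO.

**Lemma 2.1** (Tao, Jeong and Gowda [17]) *If $p,p_1,p_2\in[1,\infty]$ and $1/p=1/p_1+1/p_2$, then*

$$\|x\circ s\|_p\le\|x\|_{p_1}\|s\|_{p_2}.$$

By induction, the corresponding inequality holds for any number of factors, however they are bracketed.

**Lemma 2.2** *Let $a,u\in\operatorname{int}\mathcal K$ and $T=P(a)$. Then $TP(u)^{1/2}=P(Tu)^{1/2}O$, where $O$ is orthogonal, preserves eigenvalues and commutes with spectral functions.*

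*Proof* The identity $P(Tu)=TP(u)T$ shows that $O:=P(Tu)^{-1/2}TP(u)^{1/2}$ is orthogonal. It also maps $\mathcal K$ onto itself. The primitive idempotents are the unit vectors on the extreme rays of $\mathcal K$. Hence $O$ maps Jordan frames to Jordan frames. □

**Lemma 2.3** *There is a set $U\subset\mathcal V$ of at most $r\exp(9d)$ unit vectors such that*

$$\|x\|_\infty\le2\max_{u\in U}|\langle u,x\rangle|,\qquad x\in\mathcal V.$$

*Proof* It suffices to find at most $\exp(9d)$ such vectors in each simple factor. We use the standard bounds for nets of spheres [18, Chap. 4].

If $r_i\le3$, take a $1/2$-net of the unit sphere of the factor. It has at most $5^{n_i}\le5^{3d}$ points, and it bounds even $\|x\|_F$ in the required way.

If $r_i\ge4$, the factor consists of the Hermitian matrices over $\mathbb R$, $\mathbb C$ or $\mathbb H$. Let $a\in\{1,2,4\}$ be the real dimension of the scalars, so that $d\ge1+a(r_i-1)/2\ge ar_i/4$. Take the elements $yy^*$, with $y$ in a $1/4$-net of the unit sphere of $\mathbb R^{ar_i}$. There are at most $9^{4d}\le\exp(9d)$ of them, and $\|x\|_\infty\le2\max_y|y^*xy|$. □

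Primal-dual errors lie in $\mathcal W:=\mathcal V\times\mathcal V$. This is an EJA of rank $2r$ with the same $d$, so the norms $\|z\|_p$ are defined for $z=(\xi,\eta)\in\mathcal W$.

**Definition 2.1** A random element $g=(\xi,\eta)$ of $\mathcal W$ is *$\sigma$-regular* if the four elements $(\pm\xi,\pm\eta)$ have the same distribution and

$$\mathbb P\{|F(g)-\mathbb EF(g)|\ge t\}\le2\exp\left(-\frac{t^2}{2\sigma^2}\right)$$

for all $t>0$ and all 1-Lipschitz $F:\mathcal W\to\mathbb R$.

Two examples follow from concentration in Gauss space and on spheres [19, Chap. 2].

- Independent centred Gaussian $\xi$ and $\eta$, with covariances at most $\sigma^2I$, form a $\sigma$-regular pair.
- Let $\mathcal L_1,\mathcal L_2$ be subspaces of $\mathcal V$ of total dimension $k$. The uniform distribution on the ball of radius $\rho$ in $\mathcal L_1\times\mathcal L_2$ is $(\rho/\sqrt k)$-regular, because it is a projection of the uniform distribution on a sphere in $\mathbb R^{k+2}$.

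Applying linear maps of norm at most 2 to $\xi$ and $\eta$ separately turns a $\sigma$-regular pair into a $2\sigma$-regular pair.

The next lemma converts Frobenius estimates, which survive orthogonal projections, into eigenvalue estimates.

**Lemma 2.4** *Let $g$ be $\sigma$-regular and let $S$ be one of the maps $(\xi,\eta)\mapsto(\pm\xi,\pm\eta)$. Let $\Omega\subset\mathcal W$ be closed with $S\Omega=\Omega$. Let $F:\Omega\to\mathcal W$ be $\lambda$-Lipschitz with $F(Sz)=-F(z)$. Then, for $\nu>0$,*

$$\mathbb P\{g\in\Omega,\ \|F(g)\|_\infty>\lambda\nu\}\le4r\exp\left(9d-\frac{\nu^2}{8\sigma^2}\right).$$

*Proof* Take the set $U$ of Lemma 2.3 for $\mathcal W$. For $u\in U$, extend $\langle u,F\rangle$ to a $\lambda$-Lipschitz real function $G$ on $\mathcal W$. The function $(G(z)-G(Sz))/2$ is another such extension, and it has mean zero at $g$. Its absolute value exceeds $\lambda\nu/2$ with probability at most $2\exp(-\nu^2/(8\sigma^2))$. Summing over $U$ gives the claim. □

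## 3 Full Nesterov–Todd Steps from Typical Points

### 3.1 The SO Problems and the Full NT-Step

We consider

$$\text{(SOP)}\quad\min\{\langle c,x\rangle: Ax=b,\ x\in\mathcal K\},\qquad \text{(SOD)}\quad\max\{b^{\mathrm T}y: A^{\mathrm T}y+s=c,\ s\in\mathcal K\}.$$

Both problems are assumed strictly feasible throughout. For each $\mu>0$ there is then a unique strictly feasible pair with $s(\mu)=\mu x(\mu)^{-1}$, the $\mu$-centre.

For $x,s\in\operatorname{int}\mathcal K$, the scaling point, the variance vector and the proximity measure are

$$w:=P(x^{1/2})\big(P(x^{1/2})s\big)^{-1/2},\qquad v:=\frac{P(w)^{1/2}s}{\sqrt\mu},\qquad \delta(x,s;\mu):=\tfrac12\|v^{-1}-v\|_F .$$

The point $w$ is the unique interior solution of $P(w)s=x$.

Fix a real function $h$ that is analytic near 1, with $h(1)=0$ and $h'(1)=-2$. The *full NT-step* adds to $(x,y,s)$ the unique solution of

$$A\Delta x=b-Ax,\qquad A^{\mathrm T}\Delta y+\Delta s=c-A^{\mathrm T}y-s,\qquad \Delta x+P(w)\Delta s=\sqrt\mu\,P(w)^{1/2}h(v). \tag{2}$$

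Here $A$ is taken to have full row rank. The new pair $(x^+,s^+)$ satisfies the linear constraints and does not depend on $y$.

The *classical direction* of [2–4] has $h(t)=t^{-1}-t$. Replacing the centring equation by $\varphi(v^2)=\varphi(e)$ gives

$$h(t)=\frac{\varphi(1)-\varphi(t^2)}{t\,\varphi'(t^2)}.$$

In general, we write

$$t\,h(t)=1-t^2+\chi(t^2-1),\qquad \chi(u)=\chi_2u^2+\chi_3u^3+\chi_4u^4+\cdots, \tag{3}$$

so that $\chi_2=(h''(1)-2)/8$. We define

$$\gamma:=\begin{cases}3/8,& h''(1)=2,\\ 1/4,& h''(1)\ne2.\end{cases} \tag{4}$$

The classical direction has $\gamma=3/8$. The choices $\varphi(t)=\sqrt t$ in [5, 6] and $\varphi(t)=t-\sqrt t$ in [7] give $h''(1)=0$ and $h''(1)=4$, respectively, so both have $\gamma=1/4$.

The *local coordinates* $z=(\xi,\eta)$ of $(x,s)$ at $\mu$ are defined by

$$x=P(x(\mu))^{1/2}(e+\xi),\qquad s=P(s(\mu))^{1/2}(e+\eta). \tag{5}$$

The pair is interior whenever $\|z\|_\infty<1$. It satisfies the linear constraints exactly when $z\in\mathcal L\times\mathcal L^\perp$, where $\mathcal L:=P(x(\mu))^{-1/2}\ker A$.

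Let $\mathcal E_\mu(\rho)$ be the set of pairs that satisfy the linear constraints and have $\|z\|_F\le\rho$. This is the $n$-dimensional primal-dual Dikin ellipsoid of radius $\rho$. For $\rho>1$ it need not lie in $\mathcal K\times\mathcal K$.

### 3.2 The Error After One Step

From now on, $C$ denotes a constant that depends only on $h$ and may change from line to line.

To analyse steps with $\mu$ fixed, we may assume that $\mu=1$ and $x(\mu)=s(\mu)=e$. Indeed, let $T=P(x(\mu))^{-1/2}$ and replace $(x,s)$ by $(Tx,\mu^{-1}T^{-1}s)$. Then $w$ becomes $\sqrt\mu\,Tw$. By Lemma 2.2, $v$ becomes $Ov$ and $h(v)$ becomes $Oh(v)$. So both (2) and $\delta$ are preserved.

Let $\Pi$ be the orthogonal projection onto $\mathcal L$, and put $\Gamma u:=(\Pi u,u-\Pi u)$. This map is a Frobenius isometry from $\mathcal V$ onto $\mathcal L\times\mathcal L^\perp$.

Let $N(z)$ denote the local coordinates after one step from $z$. The last equation of (2) says that $x^++P(w)s^+=2x+P(w)^{1/2}h(v)$. Hence

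$$N(z)+\Gamma E(z)N(z)=\Gamma f(z), \tag{6}$$

where

$$E(z)(\xi',\eta'):=(P(w)-I)\eta',\qquad f(z):=2x+P(w)^{1/2}h(v)-e-w^2 .$$

Let $f_k$ and $E_k$ be the terms of degree $k$ in the expansions of $f$ and $E$ at $z=0$. Put

$$N_2(z):=\Gamma f_2(z),\qquad N_3(z):=\Gamma\big(f_3(z)-E_1(z)N_2(z)\big). \tag{7}$$

**Lemma 3.1** *The term $f_3$ is a Jordan polynomial in $\xi,\eta$ that depends only on $h$, and*

$$f_2(z)=\xi\circ\eta+\chi_2(\xi+\eta)^2,\qquad E_1(z)(\xi',\eta')=(\xi-\eta)\circ\eta'. \tag{8}$$

*There are constants $c_0\in(0,1/2]$ and $C_0\ge1$, depending only on $h$, such that the following statements hold when $\|z\|_\infty\le c_0$.*

(i) $\|N(z)\|_F\le C_0\|z\|_4^2$.

(ii) $\|N(z)-N_2(z)-N_3(z)\|_F\le C_0\big(\|z\|_8^4+\|z\|_8^2\|N_2(z)\|_4+\|z\|_8\|N_3(z)\|_{8/3}\big)$.

(iii) *If $z\in\mathcal L\times\mathcal L^\perp$, then $\frac14\|z\|_F\le\delta(x,s;\mu)\le\|z\|_F$.*

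*Proof* Consider series of Jordan monomials in $\xi,\eta$ whose coefficients do not depend on $\mathcal V$, and whose absolute coefficients of degree $k$ sum to at most $C^{k+1}$. This class is closed under sums and products. It is also closed under substituting a series without constant term into a convergent scalar power series. It therefore contains $w$, $v$, $v^{-1}$ and $f$. By Lemma 2.1, these series converge geometrically when $\|z\|_\infty$ is below a constant.

The equation $P(w)s=x$ shows that the linear term of $w$ is $(\xi-\eta)/2$. This gives the formula for $E_1$, and it shows that the linear term of $v$ is $(\xi+\eta)/2$.

Since $P(w)^{1/2}v^{-1}=s^{-1}$ and $x-w^2=P(w)\eta$, equation (3) gives

$$f(z)=P(w)\eta+(s^{-1}-e)+P(w)^{1/2}\big(v^{-1}\circ\chi(v^2-e)\big).$$

Up to degree two, the three summands are $\eta+(\xi-\eta)\circ\eta$, $-\eta+\eta^2$ and $\chi_2(\xi+\eta)^2$. Thus $f_0=f_1=0$, and (8) holds.

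Now apply Lemma 2.1 to each monomial, measuring surplus factors in $\|\cdot\|_\infty$. For small $c_0$ and every $z'\in\mathcal W$, we obtain

$$\|f(z)\|_F\le C\|z\|_4^2,\qquad \|(f-f_2-f_3)(z)\|_F\le C\|z\|_8^4,\qquad \|E(z)z'\|_F\le\tfrac12\|z'\|_F,$$

$$\|E(z)z'\|_F\le C\|z\|_8\|z'\|_{8/3},\qquad \|(E-E_1)(z)z'\|_F\le C\|z\|_8^2\|z'\|_4 .$$

In particular, $(I+\Gamma E(z))^{-1}$ has norm at most 2. Statement (i) follows from (6). Statement (ii) follows from

$$(I+\Gamma E)(N-N_2-N_3)=\Gamma\big[(f-f_2-f_3)-(E-E_1)N_2-EN_3\big].$$

Finally, for small $c_0$,

$$\|v^{-1}-v+\xi+\eta\|_F\le C\|z\|_\infty\|z\|_F\le\tfrac12\|z\|_F .$$

If $\langle\xi,\eta\rangle=0$, then $\|\xi+\eta\|_F=\|z\|_F$. This proves (iii). □

### 3.3 Quadratic Convergence from Typical Points

The main estimate says that one step returns a heavily perturbed point to a small 4-norm ball.

**Lemma 3.2** *There is a constant $0<\tau\le\min\{1/5,\ c_0/2,\ 1/(4C_0)\}$, depending only on $h$, with the following property. Let $z=\bar z+g$, where $\bar z\in\mathcal W$ is fixed, $\|\bar z\|_4\le\tau$, and $g$ is $\sigma$-regular. Then*

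$$\|z\|_\infty\le2\tau\quad\text{and}\quad\|N(z)\|_4\le\tau/12,$$

*except with probability at most*

$$\pi(\sigma):=16\,r\exp\left(9d-\frac{\tau^2r^{2\gamma-1}}{8\sigma^2}\right). \tag{9}$$

*Proof* Put $\nu:=\tau r^{\gamma-1/2}$. Each use of Lemma 2.4 with this $\nu$ excludes an event of probability at most $\pi(\sigma)/4$, and we use it at most four times. We shall prove that $\|N(z)\|_4\le C\tau^2$ with $C$ independent of $\tau$. It then suffices to choose $\tau$ small.

Applied to the identity map, Lemma 2.4 allows us to assume that $g$ lies in

$$\Omega_1:=\{u\in\mathcal W:\|u\|_\infty\le\nu\}.$$

Then $\|z\|_\infty\le2\tau$. If $\gamma=1/4$, then $\|g\|_4\le(2r)^{1/4}\nu\le2\tau$, and Lemma 3.1(i) finishes the proof.

Let $\gamma=3/8$. Then $\nu=\tau r^{-1/8}$, $\|g\|_8\le2\tau$ and $N_2(\xi,\eta)=\Gamma(\xi\circ\eta)$. Write

$$N_2(\bar z+g)=N_2(\bar z)+B(g)+N_2(g),$$

where $B$ is linear. We apply Lemma 2.4 three more times.

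First, $N_2$ changes sign under $(\xi,\eta)\mapsto(\xi,-\eta)$, and it is $2\nu$-Lipschitz on $\Omega_1$. So we may assume that $g$ lies in

$$\Omega_2:=\{u\in\Omega_1:\|N_2(u)\|_\infty\le2\nu^2\}.$$

Second, $N_3$ is odd and $\Omega_2=-\Omega_2$. By Lemma 2.1, $f_3$ is $C\nu^2$-Lipschitz on $\Omega_1$. For $u,u'\in\Omega_2$, the element

$$E_1(u)N_2(u)-E_1(u')N_2(u')=E_1(u-u')N_2(u)+E_1(u')\big(N_2(u)-N_2(u')\big)$$

has Frobenius norm at most $C\nu^2\|u-u'\|_F$. Hence $N_3$ is $C\nu^2$-Lipschitz on $\Omega_2$, and we may assume that $\|N_3(g)\|_\infty\le C\nu^3$.

Third, $B$ is odd and $2\tau$-Lipschitz. So we may assume that $\|B(g)\|_\infty\le2\tau\nu$.

The rest of the proof is deterministic. By Lemma 2.1,

$$\|N_2(\bar z)\|_F\le\tau^2,\qquad \|B(g)\|_F\le2\|\bar z\|_4\|g\|_4\le4\tau\nu r^{1/4}.$$

By (1), $\|B(g)\|_4^2\le8\tau^2\nu^2r^{1/4}=8\tau^4$ and $\|N_2(g)\|_4\le2\nu^2(2r)^{1/4}\le4\tau^2$. Therefore

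$$\|N_2(z)\|_4\le8\tau^2. \tag{10}$$

Next, by (7),

$$N_3(z)-N_3(g)=\Gamma\big[f_3(z)-f_3(g)-E_1(\bar z)N_2(z)-E_1(g)\big(N_2(\bar z)+B(g)\big)\big].$$

Each monomial of $f_3(z)-f_3(g)$ contains a component of $\bar z$. We measure that factor in the 4-norm and the other two in the 8-norm. This gives

$$\|N_3(z)-N_3(g)\|_F\le C\tau^3+2\tau\cdot8\tau^2+2\nu\big(\tau^2+4\tau\nu r^{1/4}\big)\le C\tau^3 .$$

Also $\|N_3(g)\|_{8/3}\le C\nu^3(2r)^{3/8}\le C\tau^3$. Hence

$$\|N_3(z)\|_4\le\|N_3(z)\|_{8/3}\le C\tau^3. \tag{11}$$

Since $\|z\|_8\le3\tau$, Lemma 3.1(ii) bounds the remainder by $C\tau^4$. Adding (10) and (11) yields $\|N(z)\|_4\le C\tau^2$. □

This value of $\tau$ is fixed from now on.

**Theorem 3.1** *Let $\mathcal K$ be any symmetric cone, let* (SOP) *and* (SOD) *be strictly feasible, and let $\mu>0$. Suppose that the starting pair, which need not be feasible, has local coordinates $z^0=\bar z+g$. Here $\bar z$ is fixed with $\|\bar z\|_4\le\tau$, and $g$ is $\sigma$-regular. Take full NT-steps with $\mu$ fixed.*

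*With probability at least $1-\pi(\sigma)$, the starting pair is interior, all later iterates are strictly feasible, and*

$$\delta(x^k,s^k;\mu)\le\|z^k\|_F\le2^{-2^k},\qquad k\ge2 .$$

*Proof* On the event of Lemma 3.2, we have $\|z^0\|_\infty\le c_0$ and $\|z^1\|_4\le\tau$. Lemma 3.1(i) and induction give, for $k\ge2$,

$$\|z^k\|_F\le\tau,\qquad C_0\|z^k\|_F\le(C_0\tau)^{2^{k-1}}\le2^{-2^k}.$$

All iterates are therefore interior. Lemma 3.1(iii) gives the bound on $\delta$. □

**Corollary 3.1** *Let $\mathcal K$ be balanced, let* (SOP) *and* (SOD) *be strictly feasible, and let*

$$0<\rho\le\frac{\tau}{11}\cdot\frac{r^{\gamma}}{\sqrt{1+d^{-1}\log(2r)}} .$$

*Then the conclusions of Theorem 3.1 hold for all starting pairs in $\mathcal E_\mu(\rho)$ outside a set of relative volume at most $(2r)^{-10}$. Outside a further set of relative volume $2^{-n}$, these pairs have $\delta\ge\rho/8$.*

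*Proof* Take $\bar z=0$ and $\sigma=\rho/\sqrt{dr}$. The exponent in (9) is at most $9d-14(d+\log(2r))$, so $\pi(\sigma)\le(2r)^{-10}$. The ellipsoid $\mathcal E_\mu(\rho/2)$ has relative volume $2^{-n}$, so the last claim follows from Lemma 3.1(iii). □

For the classical direction, the radius has order $r^{3/8}$ in SDO and $r^{3/8}/\sqrt{\log(2r)}$ in LO.

### 3.4 Complexity with Random Errors in Every Step

We now run the algorithm of [3, 4] and corrupt the result of each step by a relative error.

> **Input:** $\mu^0>0$; an accuracy $0<\varepsilon<2r\mu^0$; an update parameter $\theta$;
> a pair $(x^0,s^0)$ whose local coordinates at $\mu^0$ satisfy $\|z^0\|_4\le\tau$.
>
> $x:=x^0$; $s:=s^0$; $\mu:=\mu^0$.
>
> **while** $2r\mu>\varepsilon$ **do**
>
> > let $(\hat x,\hat s)$ be the result of the full NT-step (2);
> >
> > $\mu:=(1-\theta)\mu$;
> >
> > $x:=P(\hat x)^{1/2}(e+\xi)$ and $s:=P(\hat s)^{1/2}(e+\eta)$, where $(\xi,\eta)$ is a random error.
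>
> **end**

**Theorem 3.2** *There is $c_1>0$, depending only on $h$, such that the following holds for every strictly feasible pair of SO problems. Let*

$$\theta=\frac{c_1}{\sqrt r},\qquad K:=\left\lceil\frac1\theta\log\frac{2r\mu^0}{\varepsilon}\right\rceil .$$

*Suppose that each error is $\sigma$-regular conditionally on the past. Then, with probability at least $1-(K+1)\pi(2\sigma)$, every $(x,s)$ is interior and every $(\hat x,\hat s)$ is strictly feasible. On this event, the algorithm stops within $K$ iterations with $\langle\hat x,\hat s\rangle\le\varepsilon$ and $\langle x,s\rangle\le\varepsilon$.*

*Proof* We first estimate the effect of updating $\mu$. Let $z^*=(\xi^*,\eta^*)$ be the coordinates of the old centre at the new parameter, and put $\lambda:=1/(1-\theta)$. Then $e+\eta^*=\lambda(e+\xi^*)^{-1}$.

Write the eigenvalues of $e+\xi^*$ as $\sqrt\lambda\exp(u_i)$. The equation $\langle\xi^*,\eta^*\rangle=0$ becomes

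$$2\sqrt\lambda\sum_{i=1}^r(\cosh u_i-1)=r(\sqrt\lambda-1)^2 .$$

If $c_1\le1/2$, then $\sqrt\lambda-1\le\theta$. So $\sum_iu_i^2\le c_1^2$, and $\|z^*\|_F\le Cc_1$. Choose $c_1$ such that $\|z^*\|_F\le\tau/2$.

By Lemma 2.2, an old primal coordinate $\hat\xi$ becomes $\xi^*+P(e+\xi^*)^{1/2}O\hat\xi$. The dual coordinate changes in the same way. Lemma 2.1 gives $\|P(a)u\|_4\le3\|a\|_\infty^2\|u\|_4$. Hence old coordinates $\hat z$ with $\|\hat z\|_4\le\tau/12$ become new coordinates $\bar z=(\bar\xi,\bar\eta)$ with

$$\|\bar z\|_4\le\tau/2+6\|\hat z\|_4\le\tau .$$

Again by Lemma 2.2, the error adds to $\bar z$ the element

$$g=\big(P(e+\bar\xi)^{1/2}O_1\xi,\ P(e+\bar\eta)^{1/2}O_2\eta\big),$$

where $O_1,O_2$ are orthogonal and determined by the past. Conditionally on the past, $g$ is $2\sigma$-regular. So Lemma 3.2 applies to the next iterate.

By induction and a union bound, the conclusions of Lemma 3.2 hold at all iterates with the stated probability. After at most $K$ updates, $2r\mu\le\varepsilon$. By (5), both final inner products are at most $r\mu(1+2\tau)^2\le2r\mu$. □

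For example, let the cone be balanced. Let each error be uniform in the ball of radius

$$\rho=\frac{\tau}{22}\cdot\frac{r^\gamma}{\sqrt{1+d^{-1}\log(2r(K+1))}}$$

in the $n$-dimensional space of errors that preserve the linear constraints. Then, with probability at least $1-(2r)^{-10}$, all iterates are strictly feasible and the method needs $O(\sqrt r\log(r\mu^0/\varepsilon))$ steps. A typical perturbed iterate has proximity of order $\rho$.

## 4 The Case of Linear Optimization

In this section $\mathcal K=\mathbb R^r_+$, and products of vectors are componentwise.

### 4.1 Sharpness of the Exponents

Given a subspace $\mathcal L$, choose $A$ with kernel $\mathcal L$ and put $b=Ae$, $c=e$ and $\mu=1$. The centre is then $(e,e)$. By (2) and (3), the step is determined by $\xi^+\in\mathcal L$, $\eta^+\in\mathcal L^\perp$ and

$$(e+\eta)\xi^++(e+\xi)\eta^+=q(\xi,\eta):=\xi\eta+\chi(\xi+\eta+\xi\eta). \tag{12}$$

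We first find a problem in two variables whose step is biased. We then collect the bias of many copies in one coordinate.

Let $a=(a_1,a_2)$ be a unit vector with positive entries, and let $a':=(a_2,-a_1)$. For small $\xi,\eta\in\mathbb R^2$, define

$$D(\xi,\eta):=\sum_{l=1}^2a_l^2\,\frac{1+\eta_l}{1+\xi_l},\qquad \Phi(\xi,\eta):=\frac1{D(\xi,\eta)}\sum_{l=1}^2\frac{a_l\,q(\xi_l,\eta_l)}{1+\xi_l}.$$

Let $\phi_i(\alpha,\beta)$ be the term of degree $i$ in the expansion of $\Phi(\alpha a,\beta a')$. Put $j:=1/(1-2\gamma)$. Thus $j=2$ if $\chi_2\neq0$, and $j=4$ if $\chi_2=0$.

**Lemma 4.1** *The vector $a$ can be chosen such that, for independent standard normal $\alpha$ and $\beta$, we have $\mathbb E\phi_i=0$ for $i<j$ and $\mathbb E\phi_j\ne0$.*

*Proof* Put $\xi=\alpha a$, $\eta=\beta a'$ and $u=\xi+\eta$. Each $u_l$ is standard normal. We have $\phi_0=\phi_1=0$, $\mathbb E\phi_3=0$ and $\mathbb E\phi_2=\chi_2(a_1+a_2)$. This settles the case $j=2$.

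Let $\chi_2=0$. Put $\zeta:=a_1a_2$, $\kappa_1:=\zeta(a_1+a_2)$ and $\kappa_2:=\zeta(a_1-a_2)$. After clearing denominators, the part of $\Phi$ that comes from $\xi\eta$ equals

$$\frac{\kappa_2\alpha\beta}{1+\kappa_1\alpha+\kappa_2\beta}.$$

Its quartic term has mean $2\kappa_1\kappa_2^2=2\zeta^3(1-2\zeta)(a_1+a_2)$.

Let $D_1:=\sum_la_l^2(\eta_l-\xi_l)$ be the linear term of $D$. The quartic term that comes from $\chi$ is

$$\sum_la_l\big[3\chi_3u_l^2\xi_l\eta_l+\chi_4u_l^4-\chi_3u_l^3(\xi_l+D_1)\big].$$

Here $\mathbb E[u_l^2\xi_l\eta_l]=2\zeta^2$ and $\mathbb Eu_l^4=3$. Since $\sum_la_lu_l=\alpha$, we also have

$$\sum_la_l\,\mathbb E\big[u_l^3(\xi_l+D_1)\big]=3\sum_la_l^3+3\,\mathbb E[\alpha D_1]=0 .$$

Consequently,

$$\mathbb E\phi_4=(a_1+a_2)\big(-4\zeta^4+2\zeta^3+6\chi_3\zeta^2+3\chi_4\big).$$

The last factor is a nonzero polynomial, and $\zeta$ can take any value in $(0,1/2]$. □

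**Theorem 4.1** *Fix $h$ as in Section 3.1. For each odd $r\ge3$ there is a strictly feasible pair of LO problems in $r$ variables with the following property. Suppose that $\rho/r^{\gamma}\to\infty$ and $\rho=o(\sqrt{r/\log r})$ as $r\to\infty$. Then, with probability tending to one, a uniformly random pair in $\mathcal E_1(\rho)$ is strictly feasible and its first full step leaves $\mathcal K\times\mathcal K$.*

*Proof* Write $r=2k+1$ and $\xi=(\xi_0,\xi_1,\dots,\xi_k)$, with $\xi_0\in\mathbb R$ and $\xi_i\in\mathbb R^2$. Take $a$ from Lemma 4.1, and put

$$\mathcal L:=\Big\{\xi:\ \xi_i=\alpha_ia,\ \ \xi_0=k^{-1/2}\sum_{i=1}^k\alpha_i\Big\}.$$

Then

$$\mathcal L^\perp=\big\{\eta:\ \eta_i=\beta_ia'-k^{-1/2}\eta_0\,a\big\}.$$

Let $\alpha_1,\dots,\alpha_k,\beta_0,\dots,\beta_k$ be independent standard normal variables, and let $\bar\alpha$ be the average of the $\alpha_i$. For $t=1$, the formulas

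$$\xi_0=t\sqrt{k/2}\;\bar\alpha,\qquad \xi_i=t\big(\alpha_i-(1-2^{-1/2})\bar\alpha\big)a,$$

$$\eta_0=t\beta_0/\sqrt2,\qquad \eta_i=t\big(\beta_ia'-\beta_0a/\sqrt{2k}\big)$$

define an isometry from $\mathbb R^r$ onto $\mathcal L\times\mathcal L^\perp$. A uniform point of the ball of radius $\rho$ is therefore obtained with a random factor $t=\sigma(1+o(1))$, where $\sigma:=\rho/\sqrt r$. Here and below, $O$ and $o$ are meant in probability.

We have $\|z\|_\infty=O(\sigma\sqrt{\log r})=o(1)$. So the starting pair is strictly feasible with probability tending to one.

Put $S:=k^{-1/2}\sum_{i=1}^k\Phi(\xi_i,\eta_i)$. The pair $(\xi_i,\eta_i)$ differs from $t(\alpha_ia,\beta_ia')$ by $O(\sigma k^{-1/2})$, uniformly in $i$. Taylor's formula gives

$$S=\sum_{l=2}^jt^l\,k^{-1/2}\sum_{i=1}^k\phi_l(\alpha_i,\beta_i)+O(\sigma^{j+1}\sqrt k)+o(1).$$

By Lemma 4.1 and Chebyshev's inequality,

$$S=\sigma^j\sqrt k\,\big(\mathbb E\phi_j+o(1)\big)+o(1).$$

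Since $\sigma^j\sqrt r=(\rho/r^\gamma)^j$, it follows that $|S|\to\infty$ in probability.

Write $\xi_i^+=\alpha_i^+a$. Divide block $i$ of (12) by $e+\xi_i$ and take the inner product with $a$. The result is

$$\alpha_i^+=\Phi(\xi_i,\eta_i)+\frac{k^{-1/2}\eta_0^+}{D(\xi_i,\eta_i)} .$$

Summing over $i$ gives $\xi_0^+=S+(1+o(1))\eta_0^+$. Coordinate 0 of (12) gives

$$(1+o(1))\xi_0^++(1+o(1))\eta_0^+=o(1).$$

Hence $\xi_0^+=(\frac12+o(1))S$ and $\eta_0^+=-(\frac12+o(1))S$. With probability tending to one, either $1+\xi_0^+$ or $1+\eta_0^+$ is negative. □

In particular, no analytic transformation of the centring equation raises the exponent above $3/8$.

### 4.2 A Large Update for Random Column Signs

The preceding example needs many small biases of the same sign. Reversing the columns of $A$ at random removes the bias at every order, even for a deterministic starting point.

**Theorem 4.2** *Let $A$ be any matrix of full row rank with $r$ columns. Let $x^0,s^0>0$ and $\mu>0$ satisfy*

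$$\|x^0s^0/\mu-e\|_\infty\le\frac{10^{-5}}{\log(2r)} .$$

*For uniformly random $\omega\in\{-1,1\}^r$, consider the LO problems with matrix $A_\omega:=A\operatorname{Diag}(\omega)$ and data $b=A_\omega x^0$, $c=s^0$.*

*With probability at least $1-(2r)^{-10}$, the classical full steps from $(x^0,s^0)$ are all strictly feasible and converge quadratically to the $\mu$-centre. On this event,*

$$\|x^ks^k/\mu-e\|_\infty\le4^{-2^k},\qquad1\le k\le r .$$

*In particular, $\delta\le1/\sqrt2$ is reached in $O(\log\log r)$ steps.*

For the proof, consider maps $F$ from $\{-1,1\}^r$ to a coordinate space. Let $\partial F(\omega)$ be the matrix whose $i$th column is the change in $F$ when $\omega_i$ is reversed. Put

$$\ell(F):=\max_\omega\|\partial F(\omega)\|,\qquad \|F\|_*:=\max_\omega\|F(\omega)\|_\infty+\ell(F).$$

If $F$ is odd, its components have mean zero. If also $\ell(F)\le\lambda$, then each row of $\partial F$ has Euclidean norm at most $\lambda$. The concentration inequality on the discrete cube [20, Theorem 6.7] then gives

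$$\mathbb P\{|F_i(\omega)|>t\lambda\}\le2\exp(-t^2/2). \tag{13}$$

Fix $t:=\sqrt{24\log(2r)}$. Let $\psi$ be the odd function whose derivative equals 1 on $[0,1]$, decreases linearly to 0 on $[1,2]$, and vanishes beyond 2. Define the truncation

$$[F]_\lambda:=t\lambda\,\psi\big(F/(t\lambda)\big)$$

componentwise. It equals $F$ wherever $\|F\|_\infty\le t\lambda$.

**Lemma 4.2** *We have $\|FG\|_*\le\|F\|_*\|G\|_*$. If $\ell(F)\le\lambda$, then $\|[F]_\lambda\|_*\le4t\lambda$.*

*Proof* With $\odot$ denoting the entrywise product,

$$\partial(FG)=\operatorname{Diag}(G)\,\partial F+\operatorname{Diag}(F)\,\partial G+\partial F\odot\partial G .$$

The operator norm is submultiplicative for $\odot$. This proves the first claim.

Since $\psi'$ is 1-Lipschitz, $\partial[F]_\lambda$ differs from $\operatorname{Diag}(\psi'(F/(t\lambda)))\,\partial F$ by a matrix with entries bounded in absolute value by $(\partial F)_{il}^2/(2t\lambda)$. The absolute row and column sums of that matrix are at most $\lambda$, so its norm is at most $\lambda$. Thus $\ell([F]_\lambda)\le2\lambda$. The second claim follows because $|\psi|\le2$. □

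*Proof of Theorem 4.2* After the initial NT-scaling, which does not depend on $\omega$, we have $\mu=1$ and $x^0=s^0=v$ with $v\ge e/2$. Define $\Gamma$ as in Section 3.2, using the kernel of the scaled matrix $A$.

Write $x^k=v+\omega\xi^k$ and $s^k=v+\omega\eta^k$. Put $z^k:=(\xi^k,\eta^k)$ and $\Delta^k:=z^{k+1}-z^k=(\Delta_x^k,\Delta_s^k)$. Let

$$Q(z,z'):=\tfrac12\,\Gamma\big(\omega v^{-1}(\xi\eta'+\xi'\eta)\big).$$

A classical full step gives $x^{k}s^{k}-e=\Delta_x^{k-1}\Delta_s^{k-1}$. The Newton equations therefore read

$$\Delta^0=\Gamma\big(\omega(v^{-1}-v)\big),\qquad \Delta^k=-2Q(z^k,\Delta^k)-Q(\Delta^{k-1},\Delta^{k-1}),\quad k\ge1. \tag{14}$$

If $F$ and $G$ are odd, then so is $Q([F]_\lambda,[G]_{\lambda'})$. We have $\|\omega\|_*=3$ and $\|v^{-1}\|_*\le2$. With $M:=100t^2$, Lemma 4.2 gives

$$\ell\big(Q([F]_\lambda,[G]_{\lambda'})\big)\le M\lambda\lambda'\qquad\text{whenever }\ell(F)\le\lambda,\ \ell(G)\le\lambda'. \tag{15}$$

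Put $\lambda_k:=4^{-2^k}/(2M)$ and $\Lambda:=1/(4M)$. Then $\sum_k\lambda_k\le\Lambda$ and $\lambda_k=2M\lambda_{k-1}^2$.

We construct odd maps $\tilde\Delta^k$ with $\ell(\tilde\Delta^k)\le\lambda_k$. Start with $\tilde\Delta^0:=\Delta^0$. By hypothesis, $\ell(\Delta^0)\le4\|v^2-e\|_\infty\le\lambda_0$.

For $k\ge1$, put $\tilde z^k:=\sum_{i<k}\tilde\Delta^i$ and consider the continuous map

$$F\mapsto-2Q\big([\tilde z^k]_\Lambda,[F]_{\lambda_k}\big)-Q\big([\tilde\Delta^{k-1}]_{\lambda_{k-1}},[\tilde\Delta^{k-1}]_{\lambda_{k-1}}\big).$$

The odd maps $F:\{-1,1\}^r\to\mathbb R^{2r}$ with $\ell(F)\le\lambda_k$ form a compact convex set. By (15), this set is mapped into itself, since $2M\Lambda\lambda_k+M\lambda_{k-1}^2=\lambda_k$. Brouwer's theorem gives a fixed point, which we take as $\tilde\Delta^k$.

By (13), the inequalities $\|\tilde\Delta^k(\omega)\|_\infty\le t\lambda_k$ hold for all $0\le k<r$, except with probability at most

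$$4r^2\exp(-t^2/2)=(2r)^{-10}.$$

On this event no truncation is active, so these $\tilde\Delta^k$ satisfy (14). Moreover, $\|\tilde z^k\|_\infty\le t\Lambda<1/2$ for $k\le r$. The corresponding pairs are thus strictly feasible, and their Newton systems have unique solutions. By induction, $\tilde\Delta^k=\Delta^k$ for $k<r$. Hence

$$\|x^ks^k-e\|_\infty\le(t\lambda_{k-1})^2\le4^{-2^k},\qquad 1\le k\le r .$$

It follows that $\delta(x^k,s^k;1)\le\sqrt r\,4^{-2^k}$ for these $k$. For $k=r$, this is below $1/\sqrt2$. From a strictly feasible pair with $\delta\le1/\sqrt2$, the full step is strictly feasible and has proximity at most $\delta^2$ [3, Lemma 3.3 and Theorem 3.6]. This covers all later steps. □

If $(x^0,s^0)$ is the $\mu^0$-centre, Theorem 4.2 applies to $\mu=(1-\theta)\mu^0$ whenever $\theta/(1-\theta)\le10^{-5}/\log(2r)$. It covers one such update only, because the new centre depends on $\omega$.

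## 5 Conclusions

We have determined the exponent of the radius of the Dikin ellipsoid from almost all of which full NT-steps converge, uniformly over strictly feasible problems on balanced cones. It is $3/8$ for the classical direction, whereas the worst-case radius is a constant. The usual iteration bound tolerates isotropic errors of this size, up to a logarithmic factor.

The exponent also separates search directions whose known worst-case analyses differ only in constants. Any second-order departure from the classical direction lowers it to $1/4$, and no analytic transformation improves on $3/8$.

Three questions remain open. Can the factor $\sqrt{\log r}$ in Corollary 3.1 be removed for LO? Is $3/8$ also sharp on a single semidefinite cone? Can the large update of Theorem 4.2 be repeated along the whole central path, for a natural class of structured matrices?
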